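\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\diag}{diag}

\title{Top-Level Equilibrium Beyond the Tandem:\\ Which Jackson Networks Have a Time-Reversible\\ Work in Progress at All Service Rates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total work in progress (WIP) of a queueing network can be time-reversible even when the vector of queue lengths is not. Casamayor Pujol, Rouska and Sedlak proved this for a chain of exponential single servers with Poisson input. They deduced that, under load control, the chain meets the sufficiency and reversibility conditions of top-level operational equilibrium. We determine all open single-class Jackson networks, with arbitrary routing and arbitrary load-dependent stations, that have this property at all stable rates. They are the networks obtained by connecting blocks through a reversible routing, where a block is one arbitrary station, a network of infinite-server stations, or a chain whose stations serve $n$ jobs at rates proportional to $1+q+\dots+q^{n-1}$ for a common $q>-1$. In every other such network the total WIP is irreversible at every stable load, unless the service rates lie in the zero set of a non-zero polynomial. The classification extends to any log-linear capacity controls declared together with the load: each control must scale every block uniformly. In particular, branching or merging in a feed-forward network of single servers destroys reversibility for almost all service rates. We also show that the known sufficient condition for controlling one stage of a chain is necessary, and we exhibit a processor-sharing chain whose total WIP is irreversible at all stable rates. Reversibility refers throughout to the law of the whole path.
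\end{abstract}

\section{Introduction}\label{sec:intro}

An operator who watches only the number of requests inside a service sees much less than its state. \citet{crs} ask when such an aggregate behaves like a system in equilibrium. Their notion of \emph{top-level operational equilibrium} (TLOE) has three conditions. Condition (S) is stationarity with separated time scales. Condition (F) asks that the aggregate be a sufficient statistic for the declared controls, and (R) that it be time-reversible. An aggregate meeting (F) and (R) is called \emph{admissible}.

Their main positive result \citep[Theorem~2]{crs} concerns a chain of exponential single servers with Poisson input: the total WIP is admissible for load control, whatever the stable rates. Services also have retries, nested calls, dispatchers and server pools, and that theorem covers none of these. Its authors list feed-forward networks with branching and merging as an open case. We answer the general question: \textbf{which routings, station types and capacity controls give a Jackson network an admissible aggregate at all stable rates?}

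\subsection*{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{A class of networks in equilibrium} (Sections~\ref{sec:def} and~\ref{sec:structure}). A \emph{reversible assembly} joins blocks of three types by a reversible routing. The vector of its block populations is time-reversible at all stable rates (Theorem~\ref{thm:suff}). The tandem theorem is the case of a single block, a chain with $q=0$, with load control only.
\item \textbf{A converse} (Section~\ref{sec:obstructions}). Fix the routing, the load dependence of each station, and log-linear capacity controls declared along with the load. Either the network is a reversible assembly whose blocks are scaled uniformly by the controls, or it has no admissible aggregate at any stable load, for all service rates outside an algebraic hypersurface (Theorem~\ref{thm:main}). This is the main result.
\item \textbf{Answers to three questions of \citet{crs}} (Section~\ref{sec:chains}). A feed-forward network of single servers has reversible WIP at all stable rates if and only if it consists of disjoint parallel chains. Their condition for a capacity control on one stage of a chain is necessary, with no exceptional rates. A chain of processor-sharing stations with phase-type service need not have reversible WIP.
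\end{enumerate}

\paragraph{What is taken from earlier work.} Product form and the time reversal of a Jackson network are classical \citep{jackson,kelly}. TLOE, the resolution theorem, and the idea of combining time reversal with interchangeability are from \citet{crs}. Lemma~\ref{lem:swap} is a form of the interchangeability theorem of \citet{weber} when $q=0$, and of the parameter symmetry of $q$-TASEP when $0<q<1$ \citep{bc,petrov,ps}. We include a short proof of the form we need and do not claim the symmetry as new.

\paragraph{Scope.} The classification concerns open networks with finitely many stations, one job class, Poisson input, Markov routing and unlimited buffers. It decides (F) and (R). Condition (S) depends on the observation window and remains a hypothesis, as it does in the tandem theorem.

\section{Setting and background}\label{sec:setting}

\subsection{Flows, profiles and product form}

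Let $V=\{1,\dots,K\}$ be the stations and $0$ the outside. A \emph{flow} on $V$ is an array $f_{ij}\ge0$, indexed by distinct $i,j\in V\cup\{0\}$, whose graph is strongly connected and which is conserved:
\[
f_i:=\sum_{j\ne i}f_{ij}=\sum_{j\ne i}f_{ji}.
\]
Station $i$ has a \emph{profile} $g_i$, with $g_i(0)=0$, $g_i(1)=1$ and $g_i(n)>0$ for $n\ge1$. We write $g(n)!=g(1)\cdots g(n)$. A pool of $s$ servers has $g(n)=\min(n,s)$. A station is \emph{linear} if $g(n)=n$ for all $n$, that is, if it has infinitely many servers. For $q>-1$ put
\[
[n]_q=1+q+\dots+q^{n-1},\qquad [0]_q=0 .
\]
This profile is a single server for $q=0$ and is linear for $q=1$.

A \emph{network} is a flow together with profiles. Given a load $\lambda>0$ and \emph{speeds} $x\in(0,\infty)^V$, jobs arrive at $j$ at rate $\lambda f_{0j}$. In state $n=(n_i)_{i\in V}$ a job moves from $i$ to $j\in V\cup\{0\}$ at rate $x_if_{ij}g_i(n_i)$. An open Jackson network with routing probabilities $p_{ij}$, mean visit counts $\nu_i>0$ ($\nu_0=1$) and service rates $\mu_ig_i(n_i)$ has this form, with $f_{ij}=\nu_ip_{ij}$ and $x_i=\mu_i/\nu_i$. A transition from a station to itself leaves the state unchanged and is omitted. Varying the service rates at fixed routing is thus the same as varying $x$ at fixed $f$.

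The pair $(\lambda,x)$ is \emph{stable} if
\begin{equation}\label{eq:pf}
\pi(n)\propto\lambda^{N}m(n),\qquad N=\sum_in_i,\qquad m(n)=\prod_i\frac{x_i^{-n_i}}{g_i(n_i)!},
\end{equation}
is summable. In that case $\pi$ is the stationary law, and the time reversal of the stationary process is the network with the transposed flow $f\T$ and the same profiles, load and speeds \citep[Chapter~2]{kelly}. We assume that stable pairs exist. Every $x$ is then stable for small $\lambda$.

\subsection{Controls and admissible aggregates}

The declared controls are $\ln\lambda$ and a vector $\theta\in\R^d$, $d\ge0$, which multiplies the speed of station $i$ by $\exp(\theta\cdot w_i)$. We call $w_i\in\R^d$ the \emph{label} of $i$. Load control alone is $d=0$. The capacity of one station, or of a group scaled together, corresponds to an indicator label. The controls range over an open connected set of stable values, the \emph{operating points}.

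Put $W=\sum_iw_in_i$. By \eqref{eq:pf} the stationary laws form an exponential family, and $\pi(n)/\pi(n')$ is independent of the controls exactly when $n$ and $n'$ have the same $(N,W)$. So $(N,W)$ is the minimal sufficient statistic.

The resolution theorem \citep[Theorem~1]{crs} applies to positive stationary laws on a countable space that are differentiable on an open connected parameter set. It states that an admissible aggregate exists at an operating point if and only if the minimal sufficient statistic is time-reversible there, in which case that statistic is itself admissible. We must therefore decide when the stationary process $(N,W)$ has the same law as its time reversal.

\subsection{The Green matrix}

Let $\Delta$ be the $K\times K$ matrix with $\Delta_{ii}=f_i$ and $\Delta_{ij}=-f_{ij}$, and let $G=\Delta^{-1}$. Since $f_{0j}=(\one\T\Delta)_j$ and $f_{i0}=(\Delta\one)_i$, the matrix $G$ determines the flow. Transposing the flow transposes $G$.

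For a job routed with probabilities $f_{ij}/f_i$ and started at $i$, the mean number of visits to $j$ is $G_{ij}f_j$. Hence $G_{ij}=h_{ij}G_{jj}$, where $h_{ij}$ is the probability that it visits $j$ before leaving. From $h_{ik}\ge h_{ij}h_{jk}$ and transposition we get the standard inequalities
\begin{equation}\label{eq:green}
0\le G_{ij}\le\min(G_{ii},G_{jj}),\qquad G_{ij}G_{jk}\le G_{ik}G_{jj}.
\end{equation}
A pair $\{i,j\}$ is \emph{skew} if $G_{ij}\ne G_{ji}$. We write $G_S$ for the principal submatrix on $S\subset V$, $e_i$ for a unit vector, and $X=\diag(x)$.

\section{Definition}\label{sec:def}

Let $\cB$ be a partition of $V$ into \emph{blocks}. Give each block $B$ a flow $f^B$ with $f^B_0=1$. Its entry and exit distributions are $\alpha_j=f^B_{0j}$ and $\beta_j=f^B_{j0}$, for $j\in B$. Treat the outside as one more part, with $\alpha_0=\beta_0=1$. Let $c$ be a flow on $\cB$, extended by diagonal entries $c_{BB}\ge0$ for $B\in\cB$, and put $c_B=\sum_{B'\in\cB\cup\{0\}}c_{BB'}$. The \emph{assembly} of the blocks along $c$ is the flow
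\begin{equation}\label{eq:assembly}
f_{ij}=\beta_i\,c_{BB'}\,\alpha_j+\one_{\{B=B'\}}\,c_Bf^B_{ij},\qquad i\in B,\ j\in B',\ i\ne j .
\end{equation}
In words, a job leaving $B$ is sent to $B'$ with probability $c_{BB'}/c_B$ and enters $B'$ as a fresh arrival would. Viewed as a network of its own, $B$ runs at the speeds $c_Bx_i$.

\begin{definition}[Reversible assembly]\label{def:assembly}
A network is a \emph{reversible assembly} if its flow has the form \eqref{eq:assembly}, with $c$ symmetric on $\cB\cup\{0\}$ and every block of one of the following types.
\begin{description}
\item[(B1) Station.] One station, with any profile.
\item[(B2) $q$-chain.] Stations in series, entered only at the first and left only from the last, all with the profile $[n]_q$. The value $q>-1$ may depend on the block.
\item[(B3) Delay block.] Linear stations, with any flow.
\end{description}
The assembly is \emph{adapted} to the controls if the labels are constant on each block.
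\end{definition}

\begin{remark}[Examples]
Symmetry of $c$ says that the routing between blocks is a reversible Markov chain. By conservation it is automatic when the underlying graph on $\cB\cup\{0\}$ is a tree. This covers parallel chains, and trees of calls and returns with Markov routing in which each service is a chain. The entries $c_{BB}$ are unrestricted, so a job may also repeat a whole block with a fixed probability. No relation between the service rates is required.
\end{remark}

\section{Structure of reversible assemblies}\label{sec:structure}

\subsection{Reversibility as a family of polynomial identities}

Write the generator as $\lambda(A-f_0I)+L+D$. The non-zero entries of the three matrices are
\begin{gather*}
A(n,n+e_j)=f_{0j},\qquad D(n,n-e_i)=x_if_{i0}g_i(n_i),\\
L(n,n-e_i+e_j)=x_if_{ij}g_i(n_i)\quad(i\ne j),\qquad L(n,n)=-\sum_ix_if_ig_i(n_i).
\end{gather*}
The \emph{weight} $\wt u$ of a word $u$ in $A,L,D$ is the empty-to-empty entry of the matrix product. It is a finite sum over paths, read from left to right, in which each $L$ is either an internal move or a \emph{diagonal step}. It is a polynomial in $x$ and does not involve $\lambda$.

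Let $u^\dagger$ be $u$ read backwards, with $A$ and $D$ exchanged. With respect to the measure $m$ of \eqref{eq:pf}, the matrices $A,L,D$ of $f\T$ are the adjoints of the matrices $D,L,A$ of $f$. Consequently
\begin{equation}\label{eq:dual}
\wt{u}_{f\T}=\wt{u^\dagger}_f .
\end{equation}
The network is \emph{self-dual at $x$} if $\wt u=\wt{u^\dagger}$ for all words $u$, and \emph{always self-dual} if this holds for all $x$. The \emph{bridge} of length $t$ is the law of $(N(s))_{0\le s\le t}$ for the network started empty, restricted to the event $N(t)=0$.

\begin{lemma}[Word criterion]\label{lem:word}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Fix $\lambda>0$. The network is self-dual at $x$ if and only if, for every $t$, the bridge of length $t$ is invariant under $s\mapsto t-s$.
\item If $N$ is time-reversible at a stable $(\lambda,x)$, the network is self-dual at $x$.
\item Suppose $(N,W)$ is time-reversible at a stable $(\lambda,x)$. Let $v\in\R^V$ be a coordinate of the labels, and $\hat v$ the diagonal matrix with entries $\sum_iv_in_i$. Then
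\begin{equation}\label{eq:label}
\wt{AL^k\hat vL^lD}=\wt{AL^l\hat vL^kD}\qquad(k,l\ge0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Under the bridge, a path with jumps $J_1,\dots,J_{2r}\in\{A,D\}$ separated by times $s_1,\dots,s_{2r-1}$ has density
\[
\lambda^re^{-\lambda f_0t}\,\wt{J_1e^{s_1L}J_2\cdots e^{s_{2r-1}L}J_{2r}} .
\]
Each level of $N$ is finite, so the last factor is entire in the $s_i$. Comparing its Taylor coefficients with those of the reversed path gives (i). Here we use that if $u$ begins or ends with $L$, or does not describe a non-negative path from level $0$ to level $0$, then $\wt u=\wt{u^\dagger}=0$.

The stationary law of $N$ on $[0,t]$, restricted to $N(0)=N(t)=0$, is $\pi(0)$ times the bridge. This gives (ii). For (iii), take the paths with two jumps and weight them by $\sum_iv_in_i$ at the midpoint of the interval. If the jumps occur $s$ before and $s'$ after the midpoint, the weighted density is a positive constant times $\wt{Ae^{sL}\hat ve^{s'L}D}$. Time reversal exchanges $s$ and $s'$.
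\end{proof}

\begin{lemma}[Composition]\label{lem:comp}
Consider two assemblies along the same $c$, not necessarily symmetric, whose corresponding blocks have equal weights. Then the assemblies have equal weights. If both are stable at the load $\lambda$, their stationary block populations $(N_B)_{B\in\cB}$, where $N_B=\sum_{i\in B}n_i$, have the same law as processes.
\end{lemma}

\begin{proof}
Let $A_B,L_B,D_B$ be the matrices of block $B$, acting on its factor of the state space, and put $\bar c_{BB'}=c_{BB'}/c_B$. With sums over $\cB$,
\[
A=\sum_Bc_{0B}A_B,\qquad D=\sum_B\bar c_{B0}D_B,\qquad L=\sum_BL_B+\sum_{B,B'}\bar c_{BB'}D_BA_{B'} .
\]
A word therefore expands into tensor products of block words, with coefficients that depend only on $c$. The empty-to-empty entry of such a tensor product is a product of block weights. This proves the first claim.

The vector $(N_B)$ jumps through the matrices $\lambda c_{0B}A_B$, $\bar c_{B0}D_B$ and $\bar c_{BB'}D_BA_{B'}$ with $B\ne B'$. Between its jumps the state evolves under $\sum_B(L_B+\bar c_{BB}D_BA_B-\lambda c_{0B}I)$. By the same expansion, the density of any empty-to-empty path of $(N_B)$ has the same Taylor coefficients in the two assemblies. Their busy periods thus have the same law, as do their exponential idle periods. Both processes regenerate at the empty state, so their stationary laws agree.
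\end{proof}

\subsection{The three types of block}

\begin{lemma}[Interchangeability]\label{lem:swap}
The weights of a $q$-chain are invariant under permutations of its service rates.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:comp} it suffices to treat two adjacent stations as a block of their own, with rates $a$ and $b$. Write $[n]=[n]_q$. Encode the state $(n_1,n_2)$ by $z_1^{n_1}z_2^{n_2}$, and let $\partial_iz_i^n=[n]z_i^{n-1}$. The actions of the three matrices on row vectors become
\[
A=z_1,\qquad D=b\,\partial_2,\qquad L=a(z_2-z_1)\partial_1-bz_2\partial_2 .
\]
Put $\phi_k=b^{-k}\prod_{j=0}^{k-1}(z_2-q^jz_1)$. For $q\ne1$ we have $\partial\psi(z)=(\psi(z)-\psi(qz))/((1-q)z)$. This formula, and continuity at $q=1$, give
\begin{gather*}
b\,\partial_2\phi_k=[k]\phi_{k-1},\qquad (z_2-z_1)\partial_1\phi_k=-[k]\phi_k,\\
\partial_1(z_1^l\phi_k)=[l]z_1^{l-1}\phi_k+q^lz_1^l\partial_1\phi_k .
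\end{gather*}
Also $z_2\phi_k=b\phi_{k+1}+q^kz_1\phi_k$ and $[l](q^k-1)=[k](q^l-1)$. In the homogeneous basis $E_{l,k}=z_1^l\phi_k$ it follows that
\begin{gather*}
AE_{l,k}=E_{l+1,k},\qquad DE_{l,k}=[k]E_{l,k-1},\\
LE_{l,k}=ab\,[l]E_{l-1,k+1}-(a+b)[k]E_{l,k}-q^{k-1}[k]E_{l+1,k-1},
\end{gather*}
where terms with a negative index are absent. These coefficients are symmetric in $a$ and $b$. A weight is the coefficient of $E_{0,0}=1$ in the image of $E_{0,0}$, so it is symmetric too.
\end{proof}

\begin{lemma}\label{lem:blocks}
Networks of types \textup{(B1)}, \textup{(B2)} and \textup{(B3)} are always self-dual.
\end{lemma}

\begin{proof}
For one station $f\T=f$. For a $q$-chain, $f\T$ is the chain in the opposite order. Both cases follow from \eqref{eq:dual}, the second with Lemma~\ref{lem:swap}.

In a delay block the jobs move independently. So $N$ is an M/G/$\infty$ queue with arrival rate $\lambda f_0$ and service density $\wt{Ae^{tL}D}/f_0$. Since $(AL^kD)^\dagger=AL^kD$, the transposed network has the same service density. Hence $N$ is time-reversible, and Lemma~\ref{lem:word}(ii) applies.
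\end{proof}

\begin{theorem}[TLOE in reversible assemblies]\label{thm:suff}
In a reversible assembly, $(N_B)_{B\in\cB}$ is time-reversible at every stable $(\lambda,x)$. If the assembly is adapted to the controls, $(N,W)$ is admissible at every operating point, so TLOE holds whenever \textup{(S)} does.
\end{theorem}

\begin{proof}
By \eqref{eq:assembly}, $f\T$ is the assembly of the transposed blocks along $c\T=c$. Each transposed block has the weights of the original one, by Lemma~\ref{lem:blocks} and \eqref{eq:dual}. Lemma~\ref{lem:comp} gives the first claim. In an adapted assembly $(N,W)$ is a function of $(N_B)$, which gives the second.
\end{proof}

\section{Obstructions and the classification}\label{sec:obstructions}

For the converse we first show that self-duality passes to smaller networks. We then examine three kinds of them: those with a single nonlinear station, those with two stations, and those with three. The resulting constraints on $G$ produce the blocks.

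\subsection{Deleting stations}

Deleting station $k$ replaces the flow by $f_{ij}+f_{ik}f_{kj}/f_k$ on the remaining vertices, so that jobs pass through $k$ instantly. The new $\Delta$ is a Schur complement of the old one, and the new $G$ is $G_{V\setminus\{k\}}$. Deleting all stations outside a non-empty set $S$ gives the \emph{trace} on $S$, the network with Green matrix $G_S$ and unchanged profiles.

\begin{lemma}\label{lem:trace}
Every trace of an always self-dual network is always self-dual.
\end{lemma}

The proof lets $x_k\to\infty$ and is given in Appendix~\ref{app:trace}.

\subsection{Balanced vectors}

Let $R_S=(G_S+X_S)^{-1}$, a matrix of rational functions of $x$. Call a vector $v$ \emph{balanced on $S$} if
\[
v_S\T R_S\one=\one\T R_Sv_S\qquad\text{identically in }x .
\]
The balanced vectors form a linear space containing the constants. As $x_j\to\infty$, $R_S$ tends to $R_{S\setminus\{j\}}$ bordered by zeros. A vector balanced on $S$ is therefore balanced on every subset of $S$.

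\begin{lemma}\label{lem:balanced}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:label} holds for all $x$, then $v$ is balanced on $V$.
\item If the network is always self-dual and $i$ is its only nonlinear station, then $e_i$ is balanced on $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
On states with one job, $L$ is the matrix $-X\Delta$. Put $a(t)=\one\T\Delta e^{-tX\Delta}$ and $b(t)=e^{-tX\Delta}X\Delta\one$. Then $a_j(t)=(Ae^{tL})(0,e_j)\ge0$ and $b_j(t)=(e^{tL}D)(e_j,0)\ge0$. Integration over $t\ge0$ gives
\[
\int a=\one\T X^{-1},\qquad\int b=\one,\qquad\int e^{-t}a=\one\T R_V,\qquad\int e^{-t}b=XR_V\one .
\]
Suppose that for all $x$ and all $s,t\ge0$,
\begin{equation}\label{eq:ab}
\sum_jv_ja_j(s)b_j(t)=\sum_jv_ja_j(t)b_j(s).
\end{equation}
Integrating against $e^{-s}\,ds\,dt$ gives $\one\T R_Vv=v\T R_V\one$. Since \eqref{eq:label} is \eqref{eq:ab} written in Taylor coefficients, this proves (i).

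For (ii) we prove \eqref{eq:ab} with $v=e_i$. Let $r\ge2$ be the least $n$ with $g_i(n)\ne n$. Let $k$ be the least number of internal moves by which an arriving job can reach $i$. Let $l$ be the least number by which a job at $i$ can reach a station with an exit. By self-duality,
\[
\Psi(s,t)=\wt{A^{r-1}e^{sL}\,(AL^{k+l}D)\,e^{tL}D^{r-1}}
\]
is symmetric in $s$ and $t$. By Lemma~\ref{lem:blocks}, so is the function $\Psi_0$ obtained when station $i$ is made linear.

On states with at most $r$ jobs, the matrices of the two networks differ only in the row $re_i$ of $L$ and $D$, by the factor $g_i(r)/r\ne1$. Consider a path of the middle factor $AL^{k+l}D$ that visits $re_i$, and give the jobs identities in any consistent way. The arriving job moves at least $k$ times before the first visit. The departing job moves at least $l$ times after the last visit. These moves use all the letters $L$. Hence there is exactly one visit, there is no diagonal step, and the path starts and ends at $(r-1)e_i$. Such paths exist, and their total weight $C$ in the linear network is positive.

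The outer factors involve at most $r-1$ jobs, which move independently. Therefore
\[
\Psi(s,t)-\Psi_0(s,t)=\Big(\frac{g_i(r)}r-1\Big)\,C\,(r-1)!\;a_i(s)^{r-1}b_i(t)^{r-1}.
\]
Symmetry and non-negativity give $a_i(s)b_i(t)=a_i(t)b_i(s)$.
\end{proof}

A station $k\notin S$ \emph{splits} $S$ if $G_{kj}$ or $G_{jk}$ is not constant over $j\in S$. A set that no station splits is a \emph{module}. A \emph{splitting sequence} is a list of at least two distinct stations in which the first two form a skew pair and each later one splits the set of its predecessors.

\begin{lemma}\label{lem:split}
Let $S$ be the set of stations of a splitting sequence. Every vector balanced on $S$ is constant on $S$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. For $S=\{i,j\}$,
\[
v_S\T R_S\one-\one\T R_Sv_S=\frac{(v_i-v_j)(G_{ji}-G_{ij})}{\det(G_S+X_S)},
\]
so a vector balanced on a skew pair is constant on it.

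Now let $|S|\ge3$, let $k$ be the last station, and put $S'=S\setminus\{k\}$. By induction a balanced $v$ is constant on $S'$. Suppose $v_k$ differs from that constant. Then $e_k$ is balanced on $S$, and hence on each pair $\{k,j\}$ with $j\in S'$. None of these pairs can be skew, so we may put $y_j=G_{kj}=G_{jk}$ for $j\in S'$. Block inversion gives
\[
0=e_k\T R_S\one-\one\T R_Se_k=-(R_S)_{kk}\,\big(y\T R_{S'}\one-\one\T R_{S'}y\big).
\]
The rational function $(R_S)_{kk}$ is not zero, so $y$ is balanced on $S'$. By induction $y$ is constant. This contradicts the assumption that $k$ splits $S'$.
\end{proof}

\subsection{Two and three stations}

For nonlinear stations $i$ and $j$, write $i\prec j$ if
\[
G_{ii}=G_{ij}=G_{jj}>G_{ji}.
\]

\begin{lemma}[Pairs]\label{lem:pair}
Suppose a network with two stations is always self-dual, $G_{12}>G_{21}$, and at least one station is nonlinear. Then both stations have the profile $[n]_q$ for the same $q\ne1$, and $1\prec2$.
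\end{lemma}

\begin{proof}
If only station $i$ were nonlinear, $e_i$ would be balanced on a skew pair by Lemma~\ref{lem:balanced}(ii), contrary to Lemma~\ref{lem:split}. So both stations are nonlinear. The inequality $G_{12}>G_{21}$ means that $J:=f_{12}-f_{21}>0$. By conservation $f_{01}-f_{10}=f_{20}-f_{02}=J$. Hence the cycle products $\sigma_+=f_{01}f_{12}f_{20}$ and $\sigma_-=f_{02}f_{21}f_{10}$ satisfy $\sigma_+>\sigma_-$.

\emph{Step 1: $f_{10}=f_{02}=0$.} Take $u=A^nDLD^{n-1}$ with $n\ge2$. If the letter $L$ is a diagonal step, each station has as many arrivals as departures. The weight of such a path is unchanged by transposing $f$. The other paths of degree one in $x_2$ are of two kinds.
\begin{itemize}
\item All jobs enter at 1 and one moves to 2. It leaves at any of the last $n-1$ letters.
\item Exactly one of the $n$ jobs enters at 2, and it moves to 1. All jobs leave from 1.
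\end{itemize}
Their total weight is
\[
x_1^nx_2(f_{01}f_{10})^{n-1}g_1(n-1)!\,\big\{\sigma_+(n-1)g_1(n)+\sigma_-\,n\,g_1(n-1)\big\}.
\]
Transposition exchanges $\sigma_+$ and $\sigma_-$. If $f_{10}>0$, self-duality and \eqref{eq:dual} force $(n-1)g_1(n)=ng_1(n-1)$ for all $n\ge2$, which makes station 1 linear. So $f_{10}=0$. The same computation with the stations exchanged gives $f_{02}=0$.

Now $f_1=f_2=f_{12}$, and inverting $\Delta$ gives $G_{11}=G_{12}=G_{22}=1/J$. Thus $1\prec2$.

\emph{Step 2: $g_1=g_2$.} Every job must move from 1 to 2. Put $C=\sigma_+x_1x_2$. The words $A^n(LD)^n$ and $(AL)^nD^n$ are exchanged by $\dagger$, and each has a single path. Their weights are $C^ng_1(n)!$ and $C^ng_2(n)!$. So $g_1=g_2=:g$, and transposing $f$ now amounts to exchanging $x_1$ and $x_2$.

\emph{Step 3: the profile.} Put $q=g(2)-1>-1$ and take $u=A^nL^2DL^{n-1}D^{n-1}$ with $n\ge2$. A move from 2 to 1 would require $n+2$ letters $L$. So each path has $n$ forward moves and one diagonal step. Taken at $(n_1,n_2)$, that step contributes $-f_{12}\{x_1g(n_1)+x_2g(n_2)\}$.
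\begin{itemize}
\item If it precedes the first $D$, it is taken at $(n,0)$ or $(n-1,1)$. The other steps contribute $C^ng(n)!\,g(n-1)!$. Over these two states, $g(n_1)-g(n_2)$ sums to $g(n)+g(n-1)-1$.
\item If it follows the first $D$, it is taken at $(n-2-j,1+j)$ for some $0\le j\le n-2$. The other steps contribute $g(2)\,C^ng(n)!\,g(n-1)!$. Over these states, $g(n_1)-g(n_2)$ sums to $-g(n-1)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:profile}
\wt u-\wt{u^\dagger}=-C^nf_{12}\,(x_1-x_2)\,g(n)!\,g(n-1)!\,\big\{g(n)-1-q\,g(n-1)\big\}.
\end{equation}
This vanishes for all $x$ and $n$, so $g(n)=[n]_q$. Since the stations are nonlinear, $q\ne1$.
\end{proof}

The pair condition still allows feedback over part of a chain. Three stations rule this out.

\begin{lemma}[Triples]\label{lem:triple}
Suppose a network with three stations is always self-dual and $1\prec2$, $2\prec3$, $1\prec3$. Then $G_{21}=G_{31}=G_{32}$.
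\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:trace} and~\ref{lem:pair}, all three profiles equal $[n]_q$ for one $q\ne1$. The first row and the last column of $G$ are constant, so $\one\T\Delta\propto e_1\T$ and $\Delta\one\propto e_3$. Jobs thus enter only at 1 and leave only from 3. Since $h_{12}=1$, we have $f_{13}=0$. Connectedness then gives $f_{12},f_{23}>0$. Put
\[
C=x_1x_2x_3f_{01}f_{12}f_{23}f_{30},\quad \kappa_1=x_1x_2f_{12}f_{21},\quad\kappa_2=x_2x_3f_{23}f_{32},\quad p=1+q .
\]

We compare $u=ALAL^3DL^2D$ with $u^\dagger=AL^2AL^3DLD$. Consider first the paths without a backward move. These are the paths of the $q$-chain with rates $x_if_i$, and each has $(C/\prod_ix_if_i)^2$ times its weight in that chain. By Lemma~\ref{lem:blocks} they contribute equally to $\wt u$ and $\wt{u^\dagger}$.

The two jobs need a net advance of four stations, and there are six letters $L$. So every other path has five forward moves, one move $2\to1$ or $3\to2$, and no diagonal step. Its weight is $C^2\kappa_1$ or $C^2\kappa_2$ respectively, times a factor $p$ for each service at a station holding two jobs. The table lists these paths by the positions of the two jobs from the second arrival until the first departure. In the last two rows the backward move occurs while only one job is present.
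\begin{center}
\begin{tabular}{@{}ll@{\qquad\qquad}ll@{}}
\toprule
Path of $u$ & Weight$/C^2$ & Path of $u^\dagger$ & Weight$/C^2$\\
\midrule
$12,11,12,13$ & $p\kappa_1$ & $13,23,33,23$ & $p\kappa_2$\\
$12,22,12,13$ & $p\kappa_1$ & $13,23,22,23$ & $p\kappa_2$\\
$12,22,23,13$ & $p\kappa_1$ & $13,12,22,23$ & $p\kappa_2$\\
$12,13,23,13$ & $\kappa_1$ & $13,12,13,23$ & $\kappa_2$\\
$12,13,12,13$ & $\kappa_2$ & $13,23,13,23$ & $\kappa_1$\\
$12,13,23,33$ & $p\kappa_2$ & $11,12,13,23$ & $p\kappa_1$\\
$12,22,23,33$ & $p^2\kappa_2$ & $11,12,22,23$ & $p^2\kappa_1$\\
\bottomrule
\end{tabular}
\end{center}
Summing the columns gives
\[
\wt u-\wt{u^\dagger}=C^2(2p-p^2)(\kappa_1-\kappa_2)=C^2(1-q^2)(\kappa_1-\kappa_2).
\]
This vanishes for all $x$ and $q^2\ne1$, so $f_{21}=f_{32}=0$. The only backward move left is $3\to1$. Hence $h_{21}=h_{31}=h_{32}=f_{31}/f_3$. The diagonal entries of $G$ are equal, and the claim follows.
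\end{proof}

\subsection{The classification theorem}

\begin{theorem}[Classification]\label{thm:main}
Fix a flow, profiles and labels as in Section~\ref{sec:setting}.
\begin{enumerate}[label=(\alph*)]
\item If the network is a reversible assembly adapted to the controls, then $(N,W)$ is time-reversible at every stable $(\lambda,x)$ and is admissible at every operating point.
\item Otherwise there is a non-zero polynomial $P(x)$ such that $(N,W)$ is not time-reversible at any stable $(\lambda,x)$ with $P(x)\ne0$. No admissible aggregate exists at such an operating point.
\end{enumerate}
In particular, the total WIP is time-reversible at all stable rates if and only if the network is a reversible assembly.
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:suff}. For (b), consider the polynomials $\wt u-\wt{u^\dagger}$ and the differences of the two sides of \eqref{eq:label}. By Lemma~\ref{lem:word} they all vanish wherever $(N,W)$ is time-reversible. If one of them is non-zero, it serves as $P$. So assume they are all zero. We show that the network is then an adapted reversible assembly. By Lemmas~\ref{lem:trace} and~\ref{lem:balanced}(i), every trace is always self-dual and every coordinate of the labels is balanced on every subset of $V$.

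\emph{Step 1: nonlinear stations.} Apply Lemma~\ref{lem:pair} to the traces on two stations. Every skew pair consists either of two linear stations, or of two nonlinear stations that are comparable under $\prec$ and share a profile $[n]_q$. By \eqref{eq:green},
\begin{equation}\label{eq:mono}
i\prec j\quad\Longrightarrow\quad G_{jk}\le G_{ik}\ \text{ and }\ G_{ki}\le G_{kj}\quad\text{for all }k .
\end{equation}

If $i\prec j\prec k$, with common diagonal entry $\gamma$, then $\gamma=G_{jk}\le G_{ik}\le\gamma$ and $G_{ki}\le G_{kj}<\gamma$. So $i\prec k$.

If $i\prec j$ and $i\prec k$ with $j\ne k$, a job at $i$ visits both $j$ and $k$ almost surely. One of them, say $j$, is visited first with positive probability, and the Markov property gives $h_{jk}=1$. Then $h_{kj}<1$, because jobs eventually leave. The diagonal entries agree, so $j\prec k$. By transposition, two stations with a common successor are also comparable.

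The nonlinear stations therefore fall into totally ordered classes, each with a common profile, and a station outside a class forms no skew pair with any of its members. If $i\prec j$ and $k$ lies outside their class, \eqref{eq:mono} gives
\[
G_{ik}=G_{ki}\le G_{kj}=G_{jk}\le G_{ik}.
\]
So each class is a module. The labels are constant on it, by Lemma~\ref{lem:split} applied to its pairs.

\emph{Step 2: linear stations.} Start from a skew pair of linear stations, and keep adding linear stations that split the current set until none remains. Call the resulting set $M$. Suppose a nonlinear station $i$ splits $M$. Then $M\cup\{i\}$ is the set of a splitting sequence. The non-constant vector $e_i$ is balanced on it, by Lemma~\ref{lem:balanced}(ii) applied to the trace. This contradicts Lemma~\ref{lem:split}. Hence $M$ is a module, and by Lemma~\ref{lem:split} the labels are constant on it.

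Carry out this construction for every skew pair of linear stations, and merge sets that intersect. The union of two intersecting modules is a module. Together with the classes of Step~1 and the remaining singletons, we obtain a partition $\cB$ of $V$ into modules. The labels are constant on each block, and every skew pair lies inside a block. So there is a symmetric matrix $\Gamma$ on $\cB$, with zero diagonal, such that $G_{ij}=\Gamma_{BB'}$ whenever $i\in B$ and $j\in B'\ne B$.

\emph{Step 3: the routing between blocks.} Write $G=G_*+U\Gamma U\T$, where $G_*=\bigoplus_BG_B$ and the columns of $U$ are the indicators of the blocks. Let $\omega_B=\one\T G_B^{-1}\one>0$ be the inflow of the trace on $B$, and put $\Omega=\diag(\omega_B)=U\T G_*^{-1}U$. On $B$ define
\[
\alpha\T=\one\T G_B^{-1}/\omega_B,\qquad\beta=G_B^{-1}\one/\omega_B .
\]
These are the entry and exit distributions of that trace. Since $\det G=\det G_*\det(I+\Gamma\Omega)$, the matrix $Z=(I+\Gamma\Omega)^{-1}\Gamma$ exists. It is symmetric, because it equals $\Gamma(I+\Omega\Gamma)^{-1}$. The Woodbury identity reads $\Delta=G_*^{-1}-G_*^{-1}UZU\T G_*^{-1}$. With the symmetric matrix $z=\Omega Z\Omega$, this is
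\begin{equation}\label{eq:woodbury}
\Delta_{ij}=\one_{\{B=B'\}}(G_B^{-1})_{ij}-\beta_i\,z_{BB'}\,\alpha_j,\qquad i\in B,\ j\in B'.
\end{equation}

Set $c_{BB'}=z_{BB'}$ for distinct blocks, $c_{B0}=c_{0B}=\omega_B-\sum_{B'\in\cB}z_{BB'}$, and for now $c_{BB}=0$. The entries, row sums and column sums of \eqref{eq:woodbury} show that $f_{ij}=\beta_ic_{BB'}\alpha_j$ between any two distinct parts, the outside included. Thus $c_{BB'}$ is the total flow from $B$ to $B'$, and $c$ is a symmetric flow.

Define $f^B$ by merging all vertices outside $B$ into the vertex $0$ and dividing $f$ by $c_B$. This is a flow with entry distribution $\alpha$ and exit distribution $\beta$, and \eqref{eq:assembly} holds. Singletons are of type (B1), and blocks of linear stations are of type (B3).

\emph{Step 4: the routing inside a class.} It remains to treat a class $B=\{1\prec\dots\prec r\}$ with $r\ge2$. The entries of $G_B$ on and above the diagonal have a common value $\gamma$. By Lemma~\ref{lem:triple}, applied to all traces on three of its stations, the entries below the diagonal have a common value $\gamma'\in[0,\gamma)$. This is the Green matrix of the series $1\to\dots\to r$ with inflow $1/\gamma$, in which a job leaving $r$ returns to $1$ with probability $\gamma'/\gamma$. The Green matrix determines the flow, so the trace on $B$ is that network.

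In particular $\alpha=e_1$ and $\beta=e_r$ on $B$. By \eqref{eq:woodbury}, the flow between stations of $B$ differs from that of the trace only on the arc $r\to1$. So the only arcs inside $B$ are $i\to i+1$ and possibly $r\to1$. Reset $c_{BB}=f_{r1}$ and let $f^B$ be the unit flow along the series. By conservation each $f_{i,i+1}$ equals the new $c_B$, so \eqref{eq:assembly} still holds, and $c$ is still symmetric. The block is now of type (B2).
\end{proof}

\section{Service chains and feed-forward networks}\label{sec:chains}

\subsection{Branching and merging}

Call a network \emph{feed-forward} if its routing graph on $V$ has no directed cycle. Its \emph{components} are the connected components of that graph with directions ignored.

\begin{corollary}[Feed-forward networks]\label{cor:ff}
The total WIP of a feed-forward network is time-reversible at all stable rates if and only if each component is a single station, a $q$-chain or a delay block. Otherwise, for almost every vector of service rates, it is irreversible at every stable load.
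\end{corollary}

\begin{proof}
Components of these types, placed in parallel, form a reversible assembly. Conversely, let a reversible assembly be feed-forward. If $c_{BB'}>0$ for distinct $B,B'\in\cB$, then $c_{B'B}>0$, and a job can alternate between the two blocks any number of times. This requires a cycle. A chain of at least two stations with $c_{BB}>0$ also contains a cycle. So the blocks are in parallel and the chains have no feedback. Theorem~\ref{thm:main} with $d=0$ gives both claims.
\end{proof}

For single servers, only disjoint parallel chains remain. For $K\ge2$ stations in series, the total WIP is reversible at all stable rates exactly when all profiles equal $[n]_q$ for one $q$. Among chains of server pools, this leaves the chains of single servers and the chains of infinite-server stations.

\subsection{Capacity controls on a chain}

For $q$-chains the exceptional rates in Theorem~\ref{thm:main}(b) can be found exactly. Cut the chain into maximal runs of consecutive stations with the same label. The \emph{signature} of a run is its label together with the multiset of its service rates.

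\begin{proposition}[Palindrome criterion]\label{prop:pal}
In a stable $q$-chain, $(N,W)$ is time-reversible if and only if the sequence of signatures is a palindrome.
\end{proposition}

\begin{proof}
Regard the chain as an assembly of its runs in series. Its time reversal has the reversed sequence of signatures. If the sequence is a palindrome, the blocks in corresponding positions have equal labels, and equal weights by Lemma~\ref{lem:swap}. Lemma~\ref{lem:comp} gives reversibility.

Conversely, consider busy periods that contain a single job. In such a period $W$ passes through the labels of the $r$ runs in order. The durations $t_1,\dots,t_r$ have joint density proportional to $\prod_ke^{-\lambda t_k}\psi_k(t_k)$, where $\psi_k$ is the convolution of the exponential service densities in run $k$. Reversibility forces the labels to form a palindrome and $\psi_k=\psi_{r+1-k}$. The Laplace transform of $\psi_k$ is $\prod_i\mu_i/(\mu_i+s)$, the product being over the run. Its poles, with their multiplicities, determine the multiset of rates.
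\end{proof}

Take $K\ge2$ single servers and the controls $\{\ln\lambda,\ln\mu_j\}$. An admissible aggregate then exists if and only if $j$ is the middle stage and the rates before and after it agree as multisets. \citet[Corollary~2]{crs} proved that this condition is sufficient, excluded the two end stages, and left necessity open.

\subsection{Three counter-models}

\paragraph{A dispatcher.} A single server of rate $\mu_1$ receives all arrivals. It sends each job to one of two single servers, of rates $\mu_2$ and $\mu_3$, with probabilities $p_2,p_3>0$, and the job then leaves. In the mutually dual words $AALDLD$ and $ALALDD$ each $L$ must be a move. With $\bar\mu=p_2\mu_2+p_3\mu_3$,
\[
\wt{AALDLD}=\mu_1^2\bar\mu^2,\qquad\wt{ALALDD}=\mu_1^2\,(\bar\mu^2+2p_2p_3\mu_2\mu_3).
\]
By Lemma~\ref{lem:word}(ii), the total WIP is irreversible at all stable rates.

\paragraph{Two server pools.} Put two pools of $s$ servers in series, with $2\le s<\infty$. The derivation of \eqref{eq:profile} uses only $f_{10}=f_{02}=0$ and $g_1=g_2$. Here $q=1$, and for $n=s+1$ the last factor equals $-1$. So the total WIP is irreversible whenever $\mu_1\ne\mu_2$. For $\mu_1=\mu_2$ the reversed network is the original one with the stations renamed, and the total WIP is reversible. The exceptional set in Theorem~\ref{thm:main}(b) therefore cannot be dropped, and it can have codimension one.

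\paragraph{Processor sharing.} The proof of Lemma~\ref{lem:word}(ii) uses only Poisson input, a unique empty state and finite levels. It thus also applies to phase-type service, with phase changes counted in $L$. Take a processor-sharing station whose service consists of two exponential phases of rate $\eta$, followed by a processor-sharing station with exponential service of rate $\mu$. Compare
\[
u=ALALDLLD\qquad\text{and}\qquad u^\dagger=ALLALDLD .
\]
Each job needs two internal moves, so each $L$ is a move and each word has one path. In $u$, the second move is made while both jobs share the first station. In $u^\dagger$, the jobs never share a station. Hence $\wt u=\eta^4\mu^2/2$ and $\wt{u^\dagger}=\eta^4\mu^2$, and the total WIP is irreversible at all stable rates. This answers in the negative the question on processor-sharing chains in \citet[Section~10]{crs}.

\section{Related work}\label{sec:related}

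\paragraph{Top-level equilibrium.} The closest work is \citet{crs}. Their positive results on reversibility concern chains of single servers. The sufficiency half of Proposition~\ref{prop:pal} follows their argument for the middle stage. That a Jackson network with reversible routing is reversible as a whole is classical \citep{kelly}; it is the case of Definition~\ref{def:assembly} in which every block is one station. We know of no earlier converse of the kind given in Theorem~\ref{thm:main}.

\paragraph{Interchangeability.} \citet{weber} showed that the order of exponential single servers does not affect the law of their output, and \citet{tw} gave a coupling proof. The rates $[n]_q$ are those of the $q$-boson process \citep{sw}, which describes the gaps of $q$-TASEP \citep{bc}. Its symmetry in the speeds is realised by explicit swap operators in \citet{petrov} and \citet{ps}. Lemma~\ref{lem:pair} goes in the other direction: it starts from arbitrary profiles and derives $[n]_q$ from the symmetry.

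\paragraph{Aggregated processes and identification.} Path densities written as matrix products are a standard tool for aggregated Markov processes \citep{fr}. \citet{chen} characterises reversibility of the observed process for three-state hidden Markov models, and \citet{mr} relate reversibility to lumpability, which we do not assume. \citet{gm} identify single-server Jackson networks from end-to-end records, in part through customers who pass through an otherwise empty network. Lemma~\ref{lem:word}(iii) and Proposition~\ref{prop:pal} use the same one-job periods. Their records include entry and exit nodes. When only $N$ is observed, a one-job period looks the same in both directions, so our obstructions for $N$ involve at least two jobs.

\paragraph{Modules and partial transposition.} Modules come from the decomposition theory of graphs \citep{gallai}. Off-diagonal blocks of rank one and transposition also govern when two matrices have equal principal minors \citep{loewy,cggr}. Lemma~\ref{lem:split} is in that spirit, although its proof does not use those results.

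\section{Limitations and open problems}\label{sec:limitations}

\begin{enumerate}[leftmargin=*]
\item \textbf{Exceptional rates.} Theorem~\ref{thm:main}(b) confines them to a hypersurface. We determine them only for the models of Section~\ref{sec:chains} where this is stated explicitly.
\item \textbf{Size of the violation.} Irreversibility is proved for the path law. We do not show that two-time statistics detect it, or bound the observation time that a test would need.
\item \textbf{Other models and controls.} Several job classes, finite buffers and controls on the routing lie outside the classification. For non-exponential service we give one counterexample and no classification.
\end{enumerate}

\section{Conclusion}

The equilibrium of the single-server tandem extends to every network built by reversible routing from single stations, $q$-chains and delay blocks. It survives log-linear capacity controls that scale each block as a unit. Among open single-class Jackson networks with load-dependent stations, these are the only cases in which an admissible aggregate for the load and such controls exists at all stable rates. In every other case one exists at most on a null set of service rates.

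\appendix
\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

It suffices to delete one station $k$. Fix $\lambda>0$, the speeds of the other stations, and observation times $t_1,\dots,t_r,t$ in $[0,t]$. Start the network and its trace empty. Realise the trace by forwarding each job sent to $k$ immediately, to $j$ with probability $f_{kj}/f_k$.

Fix $M$ and stop both systems at the $(M+1)$-th external arrival of the original network. Until then, the total rate of all transitions other than services at $k$ is bounded independently of $x_k$. Generate these transitions in both systems by thinning the same Poisson clock with the same random marks. Give the successive visitors to $k$ the same destinations in both systems.

Almost surely, the clock rings finitely often in $[0,t]$, at distinct times that differ from the observation times. A lone visitor stays at $k$ for an exponential time of rate $x_kf_k$. So, with probability tending to one as $x_k\to\infty$, every visit ends before the next ring and before the next observation time. On that event the two systems agree at all observation times before they are stopped.

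Letting $x_k\to\infty$ and then $M\to\infty$ shows that
\[
\Pr\big(N(t_1)=a_1,\dots,N(t_r)=a_r,\ N(t)=0\big)
\]
converges to the corresponding probability for the trace. By Lemma~\ref{lem:word}(i), for every $x_k$ this probability is unchanged when each $t_j$ is replaced by $t-t_j$. The same therefore holds for the trace. These probabilities determine its bridges, so Lemma~\ref{lem:word}(i) shows that the trace is self-dual at the chosen speeds, which were arbitrary. \qed

\end{document}
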